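\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xh}{\hat{x}}
\newcommand{\yh}{\hat{y}}
\newcommand{\bt}{\tilde{b}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\me}[1]{\llbracket #1\rrbracket_k}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\tr}{tr}
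\allowdisplaybreaks

\title{\LARGE\bf Sharp Higher-Order Finite Time Bounds of Two-Time-Scale Linear Stochastic Approximation with Markovian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear two-time-scale stochastic approximation (SA) with Markovian noise covers gradient temporal difference learning and Polyak-Ruppert averaging. For step sizes of order $k^{-\xi}$ and $k^{-1}$ with $1/2<\xi<1$, Haque, Khodadadian and Maguluri showed that the mean squared error of the slow iterate equals the value predicted by the Central Limit Theorem (CLT), up to a higher-order term. In dimension $d$, their bound on this term carries a factor $d^3$ and decays more slowly than $k^{-5/4}$.

We determine the higher-order terms. For every $0<\xi<1$ we expand the mean and the covariance of the iterates in powers of the fast step size and the step-size ratio, with finite-time, dimension-free error bounds. The deviation from the CLT term has exponent $\min(2q\xi,1+\xi,2-\xi)$, unless the initial error is forgotten more slowly. Here $q\in\{1,2,\dots,\infty\}$ is the order of the bias caused by the Markovian noise. We prove a matching lower bound. The best rate is $k^{-4/3}$ if $q=1$ and $k^{-3/2}$ otherwise, and the factor $d^3$ becomes the optimal $d$. We also give necessary and sufficient step-size conditions for a $1/k$ mean squared error, and an asymptotic expansion to every order. The results allow general state spaces and unbounded additive noise.
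\end{abstract}

\section{Introduction}

Stochastic Approximation (SA) \cite{RM} solves an equation whose coefficients can only be sampled. In its two-time-scale form \cite{Borkar}, two coupled variables move at different speeds. The linear version is
\begin{subequations}\label{eq:sa}
\begin{align}
y_{k+1}&=y_k+\beta_k\big(b_1(O_k)-A_{11}(O_k)y_k-A_{12}(O_k)x_k\big),\\
x_{k+1}&=x_k+\alpha_k\big(b_2(O_k)-A_{21}(O_k)y_k-A_{22}(O_k)x_k\big),
\end{align}
\end{subequations}
where $\{O_k\}$ is a Markov chain, $\alpha_k\asymp k^{-\xi}$ and $\beta_k\asymp k^{-1}$. The Reinforcement Learning (RL) algorithms GTD, GTD2 and TDC have this form, and so does linear SA with Polyak-Ruppert averaging.

Haque, Khodadadian and Maguluri \cite[Theorem 4.1]{HKM} proved a finite-time bound for \eqref{eq:sa} whose leading term is the CLT covariance $\Sigma^y$. For a finite chain, $1/2<\xi<1$ and a parameter $\varrho\in(0,1)$, it reads
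\begin{equation}\label{eq:hkm}
\big\|\E[(y_k-y^*)(y_k-y^*)^\top]-\beta_k\Sigma^y\big\|=\mathcal O\big(d^2\,k^{-1-(1-\varrho)\min(\xi-1/2,\,1-\xi)}\big).
\end{equation}
Since $\Sigma^y$ does not depend on $\alpha_k$, only the higher-order term can tell us how to choose the fast step size. The authors left open the true order of this term, the best $\xi$, and whether the dimension factor can be reduced. We settle these three questions. Our contributions are the following.
\begin{enumerate}
\item \textbf{Finite-Time Expansion:} For every $\xi\in(0,1)$, the mean and covariance of the iterates are polynomials in $\alpha_k$ and $\beta_k/\alpha_k$, up to an error whose exponent grows without bound with the slow gain (Theorem \ref{thm:main}). The constants are dimension-free and the second-order coefficients in \eqref{eq:second} are explicit. For any fixed gain, the expansion continues asymptotically to every order (Theorem \ref{thm:full}).
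\item \textbf{Sharp Higher-Order Term:} We replace the right side of \eqref{eq:hkm} by a bound with the optimal exponent and the optimal dimension factor (Corollary \ref{cor:tight}, Proposition \ref{prop:lower}). The best exponent is $\xi=2/3$ or $\xi=1/2$, depending on one explicit vector. The bound \eqref{eq:hkm} suggests $3/4$.
\item \textbf{Exact Step-Size Conditions:} The necessity of the step-size conditions was examined in \cite{HKM} by simulation. We prove a necessary and sufficient condition, in which the threshold $1/2$ is the first of the sequence $1/2,1/4,1/6,\dots$ (Theorem \ref{thm:iff}).
\item \textbf{Applications:} We compute the second-order term for Polyak-Ruppert averaging. For GTD, GTD2 and TDC we improve the higher-order term from $\mathcal O(d^3k^{-9/8})$ to $\mathcal O(d\,k^{-4/3})$.
\end{enumerate}

Section \ref{sec:related} discusses earlier work and Section \ref{sec:form} gives the assumptions. The results are in Section \ref{sec:main}, and Section \ref{sec:sketch} explains the method. Section \ref{sec:conc} lists open problems. Complete proofs are in the appendices.

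\begin{table}[t]
\centering
\caption{The higher-order term of the mean squared error of the slow iterate, for large enough $\beta$.}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
&\cite{HKM}&This paper\\\hline
Markov chain&finite&geometrically ergodic\\\hline
Range of $\xi$&$(1/2,1)$&$(0,1)$\\\hline
Exponent&below $\min(\xi+1/2,\,2-\xi)$&$\min(2q\xi,\,1+\xi,\,2-\xi)$\\\hline
Best exponent&below $5/4$&$4/3$ if $q=1$; $3/2$ if $q\ge2$\\\hline
Dimension factor&$d^3$&$d$\\\hline
Matching lower bound&no&yes\\\hline
\end{tabular}
\end{table}

\section{Related Work}\label{sec:related}

\textbf{Asymptotic Analysis:} CLTs for two-time-scale SA are due to \cite{KT,MP} and, under Markovian noise, to \cite{HDE}. For averaged single-time-scale linear SA \cite{PJ}, Lauand and Meyn \cite{LM} allow every $\xi\in(0,1)$. They show that the covariance has the optimal limit, and that multiplicative Markovian noise can create a bias of order $\alpha_k$ which destroys the $1/k$ rate for $\xi<1/2$. This is the mechanism behind our case $q=1$. For single-time-scale SA with step size $1/k$ and additive Markovian noise, \cite{CDBM} gives two terms of the covariance and shows that a small gain forces a slower rate.

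\textbf{Finite-Time Analysis:} The closest work is \cite{HKM}, which sharpened the $\mathcal O(1/k)$ bound of \cite{Kaledin}; see Table \ref{tab}. Better remainders are known for martingale noise. In that case \cite{Kaledin} expands the slow mean squared error with a remainder of order $\beta_k(\alpha_k+\beta_k/\alpha_k)$, and \cite{Kong} bounds the rate of convergence of the covariance when the conditional noise covariance is constant and $\beta_k\gg1/k$. Moment bounds and Gaussian approximation under Markovian noise appear in \cite{Butyrin}. For averaging, upper bounds in \cite{MB,Srikant} already pointed to $\xi=2/3$. A $k^{-4/3}$ higher-order term appears in \cite{Mou}, with a horizon-dependent step size and a leading term that is optimal up to a constant factor.

\textbf{Constant Step Sizes:} We borrow three ideas from this literature. Hu and Syed \cite{HS} used the fact that moments indexed by the state of the chain obey an exact linear recursion. Huo, Chen and Xie \cite{Huo} expanded the stationary bias of linear SA in powers of the step size; Definition \ref{def:q} is an expansion of this kind for the fast iterate. Kwon et al.\ \cite{Kwon} used the nuclear norm to avoid dimension factors. They also showed that the stationary bias of the slow iterate scales with the fast step size, whereas its variance scales with the slow one. Recent nonlinear results on the bias are \cite{LBG,MS}, and \cite{MS} expands in the step-size ratio. With decreasing step sizes there is no stationary law, and the variation of the step sizes enters the coefficients.

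\textbf{Reinforcement Learning:} GTD, GTD2 and TDC were introduced in \cite{Sutton08,Sutton09}. Their convergence rates were studied in \cite{Dalal,Kaledin}, and the exact leading constant under Markovian sampling was obtained in \cite{HKM}.

\section{Problem Formulation}\label{sec:form}

We write $A_{ij}(\cdot),b_i(\cdot)$ for the functions in \eqref{eq:sa} and $A_{ij},b_i$ for their stationary means. The target $(y^*,x^*)\in\mathbb R^{d_y}\times\mathbb R^{d_x}$ solves $A_{i1}y^*+A_{i2}x^*=b_i$ for $i=1,2$. Let $d=\max(d_x,d_y)$. The Euclidean and operator norms are $\|\cdot\|$. The nuclear norm $\|\cdot\|_*$ dominates both the operator norm and the absolute value of the trace. We put $\Sym(M)=M+M^\top$.

\begin{assumption}\label{ass:hurwitz}
Let $H=A_{22}^{-1}A_{21}$ and $\Delta=A_{11}-A_{12}H$. There are $K\ge1$ and $\lambda_x,\lambda>0$ such that $\|e^{-tA_{22}}\|\le Ke^{-\lambda_xt}$ and $\|e^{-t\Delta}\|\le Ke^{-\lambda t}$ for all $t\ge0$.
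\end{assumption}

This says that $-A_{22}$ and $-\Delta$ are Hurwitz. If $\lambda_*$ is the smallest real part of an eigenvalue of $\Delta$, then any $\lambda\in(0,\lambda_*)$ is allowed, with a suitable $K$. As in \cite{HKM}, the errors and the noise at the solution are
\[
\yh_k=y_k-y^*,\qquad \xh_k=x_k-x^*+H\yh_k,\qquad \bt_i(o)=b_i(o)-A_{i1}(o)y^*-A_{i2}(o)x^*.
\]
We stack them as $z_k=(\yh_k,\xh_k)$ and $\bt=(\bt_1,\bt_2)$. The initial point $z_0$ is deterministic.

\begin{assumption}\label{ass:chain}
The chain $\{O_k\}$ has a standard Borel state space, kernel $P$ and stationary law $\mu$. There are a measurable function $V\ge1$ and $\rho\in(0,1)$ with $\mu(V)\le K$, $\E V(O_0)\le K$ and
\[
\int V\,d\big|P^j(o,\cdot)-\mu\big|\le K\rho^jV(o)\qquad\text{for all $o$ and $j\ge1$}.
\]
Moreover $\|A_{ij}(o)\|\le K$, $\|\bt(o)\|\le\sigma V(o)^\kappa$ and $\|z_0\|\le\sigma$, for some $\sigma>0$ and $\kappa\in[0,1/2)$.
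\end{assumption}

A finite, irreducible and aperiodic chain satisfies this with $V\equiv1$ and $\kappa=0$.

\begin{assumption}\label{ass:step}
With $n=k+K_0$, the step sizes are $\alpha_k=\alpha n^{-\xi}$ and $\beta_k=\beta n^{-1}$, where $0<\xi<1$, $\alpha,\beta>0$ and $K_0\ge1$.
\end{assumption}

The three assumptions are in force throughout, and we always write
\[
n=k+K_0,\qquad \eps_k=\beta_k/\alpha_k,\qquad \delta=\min(\xi,1-\xi).
\]
The letter $c$ denotes a constant that depends only on $K,\rho,\kappa,\lambda_x,\lambda,\alpha,\beta,\xi,K_0$ and on the exponent $r$ below. \emph{It does not depend on $k$, $\sigma$ or the dimensions.}

\section{Main Results}\label{sec:main}

We first define the coefficients that appear in the expansion. Let $\{\tO_j\}$ be the stationary chain and put
\[
\Gamma_0=\E[\bt(\tO_0)\bt(\tO_0)^\top],\quad \Gamma_+=\sum_{j\ge1}\E[\bt(\tO_j)\bt(\tO_0)^\top],\quad
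\Gamma=\Gamma_0+\Sym(\Gamma_+)=\begin{bmatrix}\Gamma^y&\Gamma^{yx}\\\Gamma^{xy}&\Gamma^x\end{bmatrix}.
\]

\begin{definition}\label{def:sigma}
The first-order covariances solve
\begin{subequations}\label{eq:sig0}
\begin{align}
\Sym(A_{22}\Sigma^x)&=\Gamma^x,\\
A_{22}\Sigma^{xy}&=\Gamma^{xy}-\Sigma^xA_{12}^\top,\label{eq:sig0xy}\\
\Sym\big((\Delta-\tfrac1{2\beta}I)\Sigma^y\big)&=\Gamma^{\rm eff}:=\Gamma^y-\Sym(A_{12}\Sigma^{xy}),
\end{align}
\end{subequations}
and the second-order covariances solve
\begin{subequations}\label{eq:sig1}
\begin{align}
\Sym(A_{22}\Sigma_1^x)&=\tfrac\xi\beta\Sigma^x+\Sym\big(H(\Gamma^{yx}-A_{12}\Sigma^x)\big),\label{eq:sig1x}\\
A_{22}\Sigma_1^{xy}&=\Sigma^{xy}(\tfrac1\beta I-\Delta^\top)-\Sigma_1^xA_{12}^\top+H(\Gamma^y-\Delta\Sigma^y-A_{12}\Sigma^{xy}),\label{eq:sig1xy}\\
\Sym\big((\Delta-\tfrac{2-\xi}{2\beta}I)\Sigma_1^y\big)&=-\Sym(A_{12}\Sigma_1^{xy}).\label{eq:sig1y}
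\end{align}
\end{subequations}
The unknowns with superscript $x$ or $y$ are symmetric. The equations are solved in the order listed. We use $\Sigma^y$ and $\Sigma_1^{xy}$ only when $\beta\lambda>1/2$, and $\Sigma_1^y$ only when $\beta\lambda>1-\xi/2$, so the solutions exist and are unique.
\end{definition}

System \eqref{eq:sig0} is that of \cite{KT,HKM}; in \eqref{eq:sig0xy} the factors are ordered as in the proof in \cite{HKM}. Substitution shows that $\Gamma^{\rm eff}$ is the long-run covariance of $\bt_1-A_{12}A_{22}^{-1}\bt_2$.

For a vector-valued measure $\pi$, let $(T\pi)(B)=\int\pi(do)\,(P(o,B)-\mu(B))$ and $\cT=\sum_{j\ge1}T^j$. This series converges by Lemma \ref{lem:T}. We write $f\pi$ for the measure $f(o)\pi(do)$.

\begin{definition}\label{def:q}
Starting from $\psi_1=\cT(\bt_2\mu)$, define for $i\ge1$
\[
\chi_i=-A_{22}^{-1}\!\int\! A_{22}(\cdot)\,d\psi_i,\qquad \pi_i=\chi_i\mu+\psi_i,\qquad \psi_{i+1}=-\cT(A_{22}(\cdot)\pi_i),\qquad h_i=-\!\int\! A_{12}(\cdot)\,d\pi_i.
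\]
The \emph{bias order} is $q=\inf\{i:h_i\ne0\}\in\{1,2,\dots,\infty\}$. If $i\xi<\beta\lambda$, put $v_i=(\Delta-\frac{i\xi}\beta I)^{-1}h_i$.
\end{definition}

Informally, $\sum_ia^ih_i$ is the mean drift of the slow iterate when it is held at $y^*$ and the fast iterate runs with constant step size $a$. The number $q$ does not depend on the step sizes. The first coefficient is
\begin{equation}\label{eq:h1}
h_1=\sum_{j\ge1}\E\Big[\big(A_{12}A_{22}^{-1}A_{22}(\tO_j)-A_{12}(\tO_j)\big)\bt_2(\tO_0)\Big].
\end{equation}
We have $q=\infty$ for i.i.d.\ noise, since then $T=0$. The same holds if $A_{12}(\cdot)$ and $A_{22}(\cdot)$ are constant, since each $\psi_i$ has total mass zero.

\begin{theorem}\label{thm:main}
Fix $0<r<\beta\lambda$. There are polynomials $p^y,p^x,Q^y,Q^{xy},Q^x$ in two variables $(a,\eps)$ such that, for all $k\ge0$,
\begin{align}
\|\E\yh_k-\alpha_kp^y(\alpha_k,\eps_k)\|&\le c\sigma\,n^{-r},\\
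\|\E\xh_k-\alpha_kp^x(\alpha_k,\eps_k)\|&\le c\sigma\,n^{-r-\delta},\\
\|\Cov(\yh_k)-\beta_kQ^y(\alpha_k,\eps_k)\|_*&\le c\sigma^2n^{-\min(r+1,\,2r)},\\
\|\Cov(\xh_k,\yh_k)-\beta_kQ^{xy}(\alpha_k,\eps_k)\|_*&\le c\sigma^2n^{-\min(r+1,\,2r+\delta)},\\
\|\Cov(\xh_k)-\alpha_kQ^x(\alpha_k,\eps_k)\|_*&\le c\sigma^2n^{-\min(r+\xi,\,2r+\delta)}.
\end{align}
The degrees are at most $c$. The vector coefficients have norm at most $c\sigma$, and the matrix coefficients have nuclear norm at most $c\sigma^2$. No coefficient depends on $\alpha$, $K_0$, $z_0$ or the law of $O_0$. Furthermore:
\begin{enumerate}[label=(\alph*)]
\item The polynomial $a\,p^y(a,0)$ has no term of degree less than $q$. If $q\xi<r$, its coefficient of $a^q$ is $v_q\ne0$.
\item If $r>1/2$, the constant terms of $Q^x,Q^{xy},Q^y$ are $\Sigma^x,\Sigma^{xy},\Sigma^y$, and the coefficients of $\eps$ in $Q^x,Q^{xy}$ are $\Sigma_1^x,\Sigma_1^{xy}$. If $r>1-\xi/2$, the coefficient of $\eps$ in $Q^y$ is $\Sigma_1^y$.
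\end{enumerate}
\end{theorem}

All results of this section are proved in Appendix \ref{app:main}. Keeping only the leading terms gives the sharp form of \cite[Theorem 4.1]{HKM}. Define
\[
\gamma=\min(2q\xi,\;1+\xi,\;2-\xi)\;\ge\;\min(2\xi,\,2-\xi).
\]

\begin{corollary}\label{cor:tight}
Let $1/2<r<\beta\lambda$. For all $k\ge0$,
\begin{align}
\|\E[\yh_k\yh_k^\top]-\beta_k\Sigma^y\|_*&\le c\sigma^2n^{-\min(\gamma,\,2r)},\label{eq:tight}\\
\|\E[\xh_k\yh_k^\top]-\beta_k\Sigma^{xy}\|_*&\le c\sigma^2n^{-\min(2\xi,\,2-\xi,\,\xi+r)},\\
\|\E[\xh_k\xh_k^\top]-\alpha_k\Sigma^x\|_*&\le c\sigma^2n^{-\min(2\xi,\,1)}.
\end{align}
If $\xi>1/2$ and $\beta\lambda>\max(\xi,1-\xi/2)$, then
\begin{equation}\label{eq:second}
\E[\yh_k\yh_k^\top]=\beta_k\Sigma^y+\frac{\beta_k^2}{\alpha_k}\Sigma_1^y+\alpha_k^2v_1v_1^\top+o\big(n^{-\min(2\xi,\,2-\xi)}\big).
\end{equation}
\end{corollary}

Since $2r$ may be arbitrarily close to $2\beta\lambda$, the next result shows that no part of the exponent in \eqref{eq:tight} can be raised.

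\begin{proposition}\label{prop:lower}
Let $q\in\{1,2,\dots,\infty\}$ and $K_0>\beta\lambda>1/2$. There is an instance with a finite, irreducible and aperiodic chain, $d\le4$, $\Delta=\lambda I$ and bias order $q$ such that, for all $\alpha>0$ and $\xi\in(0,1)$,
\[
\liminf_{k\to\infty}\;n^{\min(\gamma,\,2\beta\lambda)}\,\big\|\E[\yh_k\yh_k^\top]-\beta_k\Sigma^y\big\|>0.
\]
\end{proposition}

\textbf{Comparison with \cite{HKM}:} Their hypotheses imply those of the first part of Corollary \ref{cor:tight}. Their exponents for the cross and fast moments are $\min(\xi+1/2,2-\xi)$ and $\min(3\xi/2,1)$. Ours are never smaller, and they are larger for $1/2<\xi<3/4$ and $1/2<\xi<2/3$, respectively.

For the slow moment, their proof takes a particular $\varrho$ with $1-\varrho\le\beta/(4\|Q\|)$, where $Q\succ0$ solves $\Sym(Q(\Delta-\frac1{2\beta}I))=I$. The Lyapunov function $y^\top Qy$ shows that Assumption \ref{ass:hurwitz} holds with $2\beta\lambda=1+\beta/\|Q\|$. Hence, for $r$ close to $\beta\lambda$, the exponent in \eqref{eq:tight} is always strictly larger than the one they prove.

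\begin{remark}
In \cite{HKM}, \eqref{eq:hkm} is stated for every $\varrho\in(0,1)$. This needs a further condition on $\beta$. By Proposition \ref{prop:lower}, the bound can fail for small $\varrho$ when $2\beta\lambda_*-1<\min(\xi-1/2,1-\xi)$.
\end{remark}

\textbf{Dimension dependency:} In \cite{HKM}, vectors have entries of order one, while operator norms and the stability and mixing constants do not grow with $d$. Then $\sigma^2=\mathcal O(d)$. So \eqref{eq:tight} replaces their factor $d^2$ for the operator norm, and their factor $d^3$ for the mean squared error, by $d$. This is optimal. Running $m$ copies of one instance on the same chain multiplies both the operator norm and the trace of the higher-order term by $m$.

\textbf{Terms of every order:} The restriction $r<\beta\lambda$ reflects the rate at which the slow iterate forgets its past. Beyond that order, the eigenvalues of $\Delta$ enter the exponents. Let
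\[
\Omega=\big\{i\xi+j(1-\xi)+\beta(\lambda'+\lambda''):\ i,j\in\{0,1,\dots\},\ \lambda',\lambda''\in\{0\}\cup\operatorname{spec}(\Delta)\big\}\subset\mathbb C.
\]

\begin{theorem}\label{thm:full}
For every $\beta>0$ and $R>0$, each of $\E z_k$ and $\E[z_kz_k^\top]$ equals a finite sum of terms $n^{-\vartheta}(\log n)^lC_{\vartheta,l}$, with $\vartheta\in\Omega$ and $l\in\{0,1,\dots\}$, plus $\mathcal O(n^{-R})$. In this theorem, the coefficients and the implied constant may depend on the whole instance and on the initial condition.
\end{theorem}

\subsection{Choice of step size}

We first determine which step sizes give the $1/k$ rate.

\begin{theorem}\label{thm:iff}
Suppose $\Gamma^{\rm eff}\succ0$. Then $\E\|\yh_k\|^2=\mathcal O(1/k)$ if and only if $\beta\lambda_*>1/2$ and $q\xi\ge1/2$. In that case
\[
\lim_{k\to\infty}\frac{\E[\yh_k\yh_k^\top]}{\beta_k}=\begin{cases}\Sigma^y,&q\xi>1/2,\\ \Sigma^y+\alpha^{2q}\beta^{-1}v_qv_q^\top,&q\xi=1/2.\end{cases}
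\]
The hypothesis on $\Gamma^{\rm eff}$ is used only for the necessity of $\beta\lambda_*>1/2$.
\end{theorem}

Every value of $q$ occurs, by Proposition \ref{prop:lower}. For the two-state example used in \cite{HKM} to test the effect of $\xi$, formula \eqref{eq:h1} gives $h_1=-2/3$. Hence $q=1$, which explains the divergence observed there for $\xi<1/2$.

\textbf{Optimal exponent of the fast step size:} If $h_1\ne0$, then $\gamma$ has the maximum value $4/3$, attained only at $\xi=2/3$. If $h_1=0$, its maximum is $3/2$, attained only at $\xi=1/2$. Corollary \ref{cor:tight} delivers these rates once $\beta\lambda>2/3$ and $\beta\lambda>3/4$, respectively. By Proposition \ref{prop:lower}, every other $\xi$ gives a worse rate on some instance of the same bias order. Optimality here refers to the norm of the higher-order term; we make no general claim about its sign.

\subsection{Linear SA with Polyak-Ruppert averaging}

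Let $x_{k+1}=x_k+\alpha_k(b(O_k)-A(O_k)x_k)$ and $y_k=\frac1k\sum_{i<k}x_i$. This is \eqref{eq:sa} with $A_{11}(\cdot)=-A_{12}(\cdot)=I$, $A_{21}(\cdot)=0$, $b_1(\cdot)=0$ and $\beta=K_0=1$. Here both second-order terms are positive semidefinite.

\begin{corollary}\label{cor:pr}
For $1/2<\xi<1$, with $h_1=-A^{-1}\sum_{j\ge1}\E[A(\tO_j)\bt_2(\tO_0)]$,
\[
\E[\yh_k\yh_k^\top]=\frac{A^{-1}\Gamma^xA^{-\top}}{k}+\frac{A^{-1}\Sigma^xA^{-\top}}{\alpha\,k^{2-\xi}}+\frac{\alpha^2h_1h_1^\top}{(1-\xi)^2k^{2\xi}}+o\big(k^{-\min(2\xi,\,2-\xi)}\big).
\]
\end{corollary}

If $h_1\neq0$ and $\Gamma^x\ne0$, the second-order mean squared error is therefore smallest for $\xi=2/3$ and $\alpha^3=\tr(A^{-1}\Sigma^xA^{-\top})/(18\|h_1\|^2)$.

\subsection{Application in Reinforcement Learning}

Consider off-policy evaluation with linear features in a finite Markov decision process, as in \cite{HKM}. The sample $O_k$ is a state, an action and the next state, and the chain $\{O_k\}$ is irreducible and aperiodic. Let $A$ be the mean TD matrix, assumed invertible, and let $C\succ0$ be the second moment matrix of the features. GTD, GTD2 and TDC are instances of \eqref{eq:sa} whose slow iterate is the value parameter $\theta_k$. Their mean matrices $(A_{11},A_{12},A_{21},A_{22})$ are, in this order,
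\[
(0,-A^\top,A,I),\qquad(0,-A^\top,A,C),\qquad(A,C-A^\top,A,C).
\]

\begin{corollary}\label{cor:rl}
Let $\lambda$ be the smallest eigenvalue of $A^\top A$ for GTD, and of $A^\top C^{-1}A$ for GTD2 and TDC. If $\xi=2/3$ and $\beta\lambda>2/3$, then for all $k\ge0$
\[
\big|\E\|\theta_k-\theta^*\|^2-\beta_k\tr\Sigma^y\big|\le c\sigma^2n^{-4/3}.
\]
For i.i.d.\ samples, $\xi=1/2$ and $\beta\lambda>3/4$, the right side can be replaced by $c\sigma^2n^{-3/2}$.
\end{corollary}

The corresponding term stated in \cite{HKM}, for $\xi=3/4$ and $\beta\lambda>1/2$, is $\mathcal O(d^3k^{-9/8})$.

\section{Proof Sketch}\label{sec:sketch}

Consider first the scalar recursion $x_{k+1}=(1-\alpha_k)x_k+\alpha_ku_k$ with independent random signs $u_k$. Its variance satisfies
\[
X_{k+1}=X_k+\alpha_k(f_k-2X_k),\qquad f_k=\alpha_k+\alpha_kX_k.
\]
Suppose $X_k$ is a polynomial in $(\alpha_k,\eps_k)$ up to $\mathcal O(n^{-\tau})$. Then the forcing $f_k$ is such a polynomial up to $\mathcal O(n^{-\tau-\xi})$. A stable recursion passes an expansion from its forcing to its solution (Lemma \ref{lem:three}, a variant of Chung's lemma \cite{Chung}). So the accuracy improves by a fixed power of $n$, and the argument can be repeated. The general proof has the same form.

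\subsection{Handling the Markovian noise}
The exponent $\xi+1/2$ in \eqref{eq:hkm} comes from applying the Cauchy-Schwarz inequality to terms such as $\E[f(O_k)\yh_k^\top]$. This gives order $\sqrt{\beta_k}$, but the covariance of $f(O_k)$ and $\yh_k$ is in fact of order $\beta_k$. We keep all these correlations as unknowns, in the form of measures on the state space. They satisfy an exact recursion that contracts geometrically, and we treat it as a third time-scale.

\subsection{Extension to high dimensional vectors}
We measure matrices in the nuclear norm. Since $\|uv^\top\|_*=\|u\|\|v\|$ and $\|AMB\|_*\le\|A\|\|M\|_*\|B\|$, no step introduces a factor of $d$.

\subsection{Handling the coupling between the variables}
In each round we update the correlations, then the fast moments, then the slow moments. Apart from its own stable drift, each group depends on itself and on later groups only through terms with an extra factor $\alpha_k$ or $\eps_k$. Each round therefore gains $n^{-\delta}$. The same ordering proves that the second moments are bounded, without square-summable step sizes and without the time-varying change of variables of \cite{KT}.

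\section{Conclusion and Future Directions}\label{sec:conc}

We expanded the first two moments of linear two-time-scale SA with Markovian noise. The deviation from the CLT term has four sources: the squared bias, the fast step size, the finite separation of the time-scales, and the initial error. Each of them can dominate.

Our constant $c$ is dimension-free but not explicit, and it may be very large if the early step sizes are large. Finding its sharp dependence on the mixing and stability constants is open. It would also be useful to allow unbounded matrices $A_{ij}(\cdot)$ and nonlinear updates. In the nonlinear case the moment recursions no longer close.

\begin{thebibliography}{99}\small
\bibitem{Borkar} V. S. Borkar. Stochastic approximation with two time scales. \emph{Systems Control Lett.}, 29(5), 1997.
\bibitem{Butyrin} B. Butyrin, A. Rubtsov, A. Naumov, V. Ulyanov, S. Samsonov. Gaussian approximation for two-timescale linear stochastic approximation. arXiv:2508.07928.
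\bibitem{CDBM} S. Chen, A. M. Devraj, A. Bu\v{s}i\'c, S. Meyn. Explicit mean-square error bounds for Monte-Carlo and linear stochastic approximation. arXiv:2002.02584.
\bibitem{Chung} K. L. Chung. On a stochastic approximation method. \emph{Ann. Math. Statist.}, 25(3), 1954.
\bibitem{Dalal} G. Dalal, B. Sz\"or\'enyi, G. Thoppe. A tale of two-timescale reinforcement learning with the tightest finite-time bound. \emph{AAAI}, 2020.
\bibitem{HKM} S. U. Haque, S. Khodadadian, S. T. Maguluri. Tight finite time bounds of two-time-scale linear stochastic approximation with Markovian noise. arXiv:2401.00364.
\bibitem{HS} B. Hu, U. A. Syed. Characterizing the exact behaviors of temporal difference learning algorithms using Markov jump linear system theory. arXiv:1906.06781.
\bibitem{HDE} J. Hu, V. Doshi, D. Y. Eun. Central limit theorem for two-timescale stochastic approximation with Markovian noise: theory and applications. arXiv:2401.09339.
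\bibitem{Huo} D. Huo, Y. Chen, Q. Xie. Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes. arXiv:2210.00953.
\bibitem{Kaledin} M. Kaledin, E. Moulines, A. Naumov, V. Tadic, H.-T. Wai. Finite time analysis of linear two-timescale stochastic approximation with Markovian noise. arXiv:2002.01268.
\bibitem{KT} V. R. Konda, J. N. Tsitsiklis. Convergence rate of linear two-time-scale stochastic approximation. \emph{Ann. Appl. Probab.}, 14(2), 2004.
\bibitem{Kong} S. T. Kong, S. Zeng, T. T. Doan, R. Srikant. Nonasymptotic CLT and error bounds for linear two-time-scale stochastic approximation. arXiv:2502.09884.
\bibitem{Kwon} J. Kwon, L. Dotson, Y. Chen, Q. Xie. Two-timescale linear stochastic approximation: constant stepsizes go a long way. arXiv:2410.13067.
\bibitem{LBG} D. R. Lamouri, D. Baudry, N. Gast. The bias of nonlinear two-time-scale stochastic approximation under constant step-sizes. arXiv:2609.20409.
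\bibitem{LM} C. K. Lauand, S. Meyn. Revisiting step-size assumptions in stochastic approximation. arXiv:2405.17834.
\bibitem{MS} A. Ch. Madhusudanarao, R. Singh. Stationary bias and extrapolation in nonlinear two-timescale stochastic approximation. arXiv:2610.10246.
\bibitem{MP} A. Mokkadem, M. Pelletier. Convergence rate and averaging of nonlinear two-time-scale stochastic approximation algorithms. \emph{Ann. Appl. Probab.}, 16(3), 2006.
\bibitem{Mou} W. Mou, A. Pananjady, M. J. Wainwright, P. L. Bartlett. Optimal and instance-dependent guarantees for Markovian linear stochastic approximation. arXiv:2112.12770.
\bibitem{MB} E. Moulines, F. Bach. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. \emph{NeurIPS}, 2011.
\bibitem{PJ} B. T. Polyak, A. B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.}, 30(4), 1992.
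\bibitem{RM} H. Robbins, S. Monro. A stochastic approximation method. \emph{Ann. Math. Statist.}, 22(3), 1951.
\bibitem{Srikant} R. Srikant. Rates of convergence in the central limit theorem for Markov chains, with an application to TD learning. arXiv:2401.15719.
\bibitem{Sutton08} R. S. Sutton, C. Szepesv\'ari, H. R. Maei. A convergent $O(n)$ algorithm for off-policy temporal-difference learning with linear function approximation. \emph{NeurIPS}, 2008.
\bibitem{Sutton09} R. S. Sutton et al. Fast gradient-descent methods for temporal-difference learning with linear function approximation. \emph{ICML}, 2009.
\end{thebibliography}

\appendix

\section{Notation and Basic Recursions}\label{app:notation}

In the coordinates $z_k=(\yh_k,\xh_k)$, recursion \eqref{eq:sa} is
\begin{equation}\label{eq:z}
z_{k+1}=z_k+D_k\big(\bt(O_k)-G(O_k)z_k\big),
\end{equation}
where
\[
D_k=\begin{bmatrix}\beta_kI&0\\\beta_kH&\alpha_kI\end{bmatrix},\quad
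G(o)=\begin{bmatrix}A_{11}(o)-A_{12}(o)H&A_{12}(o)\\A_{21}(o)-A_{22}(o)H&A_{22}(o)\end{bmatrix},\quad
\bar G=\mu(G)=\begin{bmatrix}\Delta&A_{12}\\0&A_{22}\end{bmatrix}.
\]
Note that $\mu(\bt)=0$. Since $\|A_{22}^{-1}\|\le K/\lambda_x$, we have $\|H\|,\|G(o)\|\le c$. Dividing $z_k$ and $\bt$ by $\sigma$, we assume $\sigma=1$. Superscripts $y$ and $x$ select blocks. The \emph{$y$-columns} of a square matrix are its first $d_y$ columns. We often use two facts: $D_k/\alpha_k$ is affine in $\eps_k$, and the $y$-columns of $D_k^\top$ are $\beta_k$ times a constant matrix.

\textbf{Measures.} For $p\in(0,1]$, let $\cM_p$ be the Banach space of scalar-, vector- or matrix-valued measures with norm $\int V^p\,d|\pi|$. For matrices, the variation $|\pi|$ is taken in the nuclear norm. For a random element $W$ define
\[
\me{W}(B)=\E[W\mathbf 1\{O_k\in B\}],\qquad [W]_k=\me{W}-(\E W)\mu.
\]
If $W$ is of degree $j\in\{0,1,2\}$ in $(z_k,\bt(O_k))$, we regard these measures as elements of $\cM_{1-j\kappa}$. Their norms are finite by H\"older's inequality, because $\sup_i\E V(O_i)\le c$ and $\|z_k\|$ is at most a $k$-dependent multiple of $1+\sum_{i<k}V(O_i)^\kappa$.

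The following linear operations have norm at most $c$: taking the total mass; multiplying a constant by $\mu$; multiplying a measure by $G(\cdot)$; and taking the outer product with a function $g$ such that $\|g\|\le cV^\kappa$, as a map from $\cM_{1-j\kappa}$ to $\cM_{1-(j+1)\kappa}$ for $j=0,1$. Such functions $g$ are normed by $\sup\|g\|/V^\kappa$.

If $W_{k+1}$ is a function of $O_0,\dots,O_k$, the Markov property and $T\mu=0$ give
\begin{equation}\label{eq:markov}
[W_{k+1}]_{k+1}=T\me{W_{k+1}}=T[W_k]_k+T\me{W_{k+1}-W_k}.
\end{equation}
The measure $\nu_k=[1]_k$ has norm at most $c\rho^k$.

\textbf{The mean.} Let $m_k=\E z_k$, $\Psi_k=[z_k]_k$ and $e_k=\int\bt\,d\nu_k-\int G\,d\Psi_k$. Then $\E[\bt(O_k)-G(O_k)z_k]=e_k-\bar Gm_k$. By \eqref{eq:z} and \eqref{eq:markov},
\begin{subequations}\label{eq:mean}
\begin{align}
\Psi_{k+1}&=T\Psi_k+D_kT\big(\bt(\mu+\nu_k)-G\me{z_k}\big),\label{eq:Psi}\\
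m^x_{k+1}&=m^x_k+\alpha_k\big(-A_{22}m_k^x+e_k^x+\eps_kH(e_k^y-\Delta m_k^y-A_{12}m_k^x)\big),\label{eq:mx}\\
m^y_{k+1}&=m^y_k+\beta_k\big(-\Delta m_k^y+e_k^y-A_{12}m_k^x\big).\label{eq:my}
\end{align}
\end{subequations}

\textbf{The covariance.} Let $\zeta_k=z_k-m_k$. Then $\zeta_{k+1}=\zeta_k+D_kw_k$, where
\[
w_k=g_k(O_k)-G(O_k)\zeta_k,\qquad g_k(o)=\bt(o)-(G(o)-\bar G)m_k-e_k.
\]
Put $\eta_k=\me{\zeta_k}=[\zeta_k]_k=\Psi_k-m_k\nu_k$, $N_k=[\zeta_k\zeta_k^\top]_k$ and $C_k=\E[\zeta_k\zeta_k^\top]$. By \eqref{eq:markov},
\begin{align}
\eta_{k+1}&=T\eta_k+D_kT\big(g_k(\mu+\nu_k)-G\eta_k\big),\label{eq:eta}\\
N_{k+1}&=TN_k+T\Big(\Sym\big(D_k\me{w_k\zeta_k^\top}\big)+D_k\me{w_kw_k^\top}D_k^\top\Big).\label{eq:N}
\end{align}
Define
\begin{equation}\label{eq:E}
E_k=\Big(\int g_k\,d\eta_k^\top-\Gamma_+D_k^\top\Big)-\int G\,dN_k+\tfrac12\big(\E[w_kw_k^\top]-\Gamma_0\big)D_k^\top.
\end{equation}
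Since $\E[w_k\zeta_k^\top]=\int g_k\,d\eta_k^\top-\bar GC_k-\int G\,dN_k$, we have the exact identity
\[
C_{k+1}=C_k-\Sym(D_k\bar GC_k)+D_k\Gamma D_k^\top+\Sym(D_kE_k).
\]
For the blocks $X_k=C_k^{xx}$, $Z_k=C_k^{xy}$ and $Y_k=C_k^{yy}$, it reads
\begin{subequations}
\begin{align}
X_{k+1}=X_k+\alpha_k\Big(&-\Sym(A_{22}X_k)+\alpha_k\Gamma^x+\beta_k\Sym(H\Gamma^{yx})+\beta_k\eps_kH\Gamma^yH^\top\nonumber\\
&-\eps_k\Sym(HA_{12}X_k+H\Delta Z_k^\top)+\Sym(E_k^{xx}+\eps_kHE_k^{yx})\Big),\label{eq:X}\\
Z_{k+1}=Z_k+\alpha_k\Big(&-A_{22}Z_k+\beta_k\Gamma^{xy}-\eps_kX_kA_{12}^\top+\beta_k\eps_kH\Gamma^y\nonumber\\
&-\eps_k(H\Delta Y_k+HA_{12}Z_k+Z_k\Delta^\top)+E_k^{xy}+\eps_kHE_k^{yy}+\eps_k(E_k^{yx})^\top\Big),\label{eq:Z}\\
Y_{k+1}=Y_k+\beta_k\Big(&-\Sym(\Delta Y_k)+\beta_k\Gamma^y-\Sym(A_{12}Z_k)+\Sym(E_k^{yy})\Big).\label{eq:Y}
\end{align}
\end{subequations}

\textbf{Expansions.} A \emph{monomial} is a sequence $\phi_k=\alpha_k^i\eps_k^j$ with integers $i,j\ge0$. Its \emph{weight} is $|\phi|=i\xi+j(1-\xi)$, so $\phi_k$ is a constant times $n^{-|\phi|}$. For example, $\beta_k=\alpha_k\eps_k$ has weight $1$.

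\begin{definition}
Let $\tau\ge0$. A sequence $u_k$ in a Banach space belongs to $\cE_\tau(\phi^1_k,\dots,\phi^m_k)$ if
\[
\Big\|u_k-\sum_l\phi_k^l\,p_l(\alpha_k,\eps_k)\Big\|\le c\,n^{-\tau}\qquad\text{for all }k\ge0.
\]
Here the $p_l$ are polynomials whose degrees and coefficient norms are at most $c$, and whose coefficients do not depend on $\alpha$, $K_0$, $z_0$ or the law of $O_0$.
\end{definition}

These classes shrink as $\tau$ grows. They contain every sequence bounded by $cn^{-\tau}$, and hence every term below that has a factor $\nu_k$. For monomials $\phi,\phi'$ and any bounded bilinear product,
\begin{equation}\label{eq:prod}
\phi'_k\,\cE_\tau(\phi_k)\subset\cE_{\tau+|\phi'|}(\phi_k\phi'_k),\qquad
\cE_\tau(\phi_k)\cdot\cE_{\tau'}(\phi'_k)\subset\cE_{\min(\tau+|\phi'|,\,\tau'+|\phi|,\,\tau+\tau')}(\phi_k\phi'_k).
\end{equation}

\textbf{Three types of recursion.} Each deterministic recursion above has one of the forms
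\[
\text{(M)}\ \ u_{k+1}=Tu_k+f_k,\qquad \text{(F)}\ \ u_{k+1}=u_k+\alpha_k(f_k-Lu_k),\qquad \text{(S)}\ \ u_{k+1}=u_k+\beta_k(f_k-Lu_k),
\]
with $\|L\|\le c$ and $\|e^{-tL}\|\le ce^{-\ell t}$. We call $f_k$ the \emph{forcing}. For left multiplication by $A_{22}$ or $\Delta$, we have $\ell=\lambda_x$ or $\ell=\lambda$. For $LY=\Delta Y+Y\Delta^\top$ we have $e^{-tL}Y=e^{-t\Delta}Ye^{-t\Delta^\top}$, so $\ell=2\lambda$ in the nuclear norm. Likewise $\ell=2\lambda_x$ for $LX=A_{22}X+XA_{22}^\top$.

\section{Proofs of the results in the main paper}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The two bounds on the mean and part (a) are Lemma \ref{lem:mean}. The three bounds on the covariance and part (b) are Lemma \ref{lem:cov}. Undoing the normalization restores the factors $\sigma$ and $\sigma^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tight}]
Every nonconstant monomial has weight at least $\delta$, and $r>1/2\ge\delta$. With $\sigma=1$, Theorem \ref{thm:main} gives
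\begin{gather*}
\|Y_k-\beta_k\Sigma^y\|_*\le cn^{-\min(1+\delta,2r)},\qquad\|Z_k-\beta_k\Sigma^{xy}\|_*\le cn^{-1-\delta},\qquad\|X_k-\alpha_k\Sigma^x\|_*\le cn^{-\xi-\delta},\\
\|m_k^y\|\le cn^{-\min(q\xi,1,r)},\qquad\|m_k^x\|\le cn^{-\min(\xi,r+\delta)}.
\end{gather*}
The three bounds follow from $\E[z_kz_k^\top]=C_k+m_km_k^\top$, since $1+\delta=\min(1+\xi,2-\xi)$, $\xi+\delta=\min(2\xi,1)$ and $2r+\delta>1+\delta$.

For \eqref{eq:second}, take $\max(\xi,1-\xi/2)<r<\beta\lambda$. Part (a) gives $m_k^y=\alpha_kv_1+o(\alpha_k)$; this includes the case $q\ge2$, where $v_1=0$. Part (b) gives
\[
Y_k=\beta_k\Sigma^y+\beta_k\eps_k\Sigma_1^y+\mathcal O\big(n^{-\min(1+\xi,\,3-2\xi,\,r+1,\,2r)}\big).
\]
The last exponent exceeds $2-\xi$, because $\xi>1/2$ and $r>1-\xi/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
First let $q<\infty$. Let $\{u_k\}_{k\in\mathbb Z}$ be independent uniform signs, and put
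\[
O_k=(u_k,\dots,u_{k-q}),\qquad s_k=\sum_{j=1}^q(-1)^{j-1}\binom{q-1}{j-1}u_{k-j}.
\]
Starting from $x_0=0$ and $y_0=(0,0,0,1)^\top$, run
\[
x_{k+1}=x_k+\alpha_k(u_k-x_k),\qquad y_{k+1}=y_k+\beta_k\big((x_k-u_k,\ u_kx_k,\ s_kx_k,\ 0)^\top-\lambda y_k\big).
\]
Here $x^*=0$, $y^*=0$, $H=0$, $\Delta=\lambda I$ and $\Gamma^{\rm eff}=0$. So $\Sigma^y=0$, and it suffices to bound one diagonal entry of $\E[y_ky_k^\top]$ from below.

We check the bias order. Let $u^{(j)}$ be the coordinate of the state with lag $j$, and set $u^{(j)}=0$ for $j>q$. Then $T(u^{(j)}\mu)=u^{(j+1)}\mu$ and $\chi_i=0$. Hence $\pi_i=(-1)^{i-1}\sum_{j\ge i}\binom{j-1}{i-1}u^{(j)}\mu$. Only the third coordinate of $h_i$ can be nonzero, and by binomial inversion it equals
\[
(-1)^{i-1}\sum_{j=1}^q(-1)^{j-1}\binom{q-1}{j-1}\binom{j-1}{i-1}=\mathbf 1\{i=q\}.
\]

The fourth coordinate of $y_k$ is $\prod_{j<k}(1-\lambda\beta_j)\asymp n^{-\beta\lambda}$. This settles the case $2\beta\lambda\le\gamma$. Otherwise choose $r$ with $\max(1,\gamma)/2<r<\beta\lambda$. There are three cases.
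\begin{itemize}
\item If $\gamma=2q\xi$, then $q\xi<\min(r,1)$. Theorem \ref{thm:main}(a) gives $\|\E y_k\|^2\asymp n^{-2q\xi}$.
\item If $\gamma=1+\xi$, let $M_k$ be the second moment of the second coordinate. By independence, $M_{k+1}=(1-\lambda\beta_k)^2M_k+\beta_k^2\E x_k^2$, and $\E x_k^2\sim\alpha_k/2$ by Corollary \ref{cor:tight}. The steps between $k/2$ and $k$ alone contribute order $n^{-1-\xi}$.
\item If $\gamma=2-\xi<1+\xi$, use the first coordinate. For it, \eqref{eq:sig0} and \eqref{eq:sig1} give
\[
\Sigma^x=\tfrac12,\quad\Sigma^{xy}=-\tfrac12,\quad\Sigma_1^x=\tfrac{\xi}{4\beta},\quad\Sigma_1^{xy}=\tfrac{2\beta\lambda-2+\xi}{4\beta},\quad\Sigma_1^y=\tfrac12.
\]
By Theorem \ref{thm:main}(b), its variance is asymptotic to $\beta_k\eps_k/2$.
\end{itemize}
For $q=\infty$, take $O_k=u_k$ and delete the third coordinate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:full}]
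Complexify all spaces. Let $\cP_R$ be the class of sequences that have an expansion as in the theorem, with error $\mathcal O(n^{-R})$. Multiplication by $\alpha_k$ or $\eps_k$ maps $\cP_R$ into $\cP_{R+\delta}$.

For $\phi(n)=n^{-\vartheta}(\log n)^l$, Taylor's formula expands $\phi(n+1)-\phi(n)$, to any order, in terms of the same kind with exponents $\vartheta+1,\vartheta+2,\dots$. After division by $\alpha_k$, these exponents still lie in $\Omega$ and have real part at least $\operatorname{Re}\vartheta+1-\xi$. The subtraction argument in the proof of Lemma \ref{lem:three} therefore shows that, in (M) and (F), a forcing in $\cP_R$ gives a solution in $\cP_R$.

Let $U_k$ be as in Lemma \ref{lem:bounded}, which gives $U\in\cP_0$. It suffices to show that $U\in\cP_R$ implies $U\in\cP_{R+\delta/2}$. By \eqref{eq:Um} and then \eqref{eq:Uf}, $U^m$ and $U^f$ lie in $\cP_{R+\delta}$. The operator $I-\beta_kL_s-(1+1/n)^{-\beta L_s}$ has an expansion in $n^{-2},n^{-3},\dots$. Hence \eqref{eq:Us} can be written as
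\begin{equation}\label{eq:integ}
(n+1)^{\beta L_s}U^s_{k+1}-n^{\beta L_s}U^s_k=n^{-1}(n+1)^{\beta L_s}f_k,\qquad f\in\cP_{R+\delta}.
\end{equation}

The operator $L_s$ acts on a finite-dimensional space. Project on its generalized eigenspace for an eigenvalue $\ell$. This $\ell$ is an eigenvalue of $\Delta$ or a sum of two, so $\beta\ell\in\Omega$. On this space, $n^{\pm\beta L_s}$ is $n^{\pm\beta\ell}$ times a polynomial in $\log n$. The right side of \eqref{eq:integ} is thus a finite sum of terms $n^{\beta\ell-1-\vartheta}(\log n)^l$ with $\vartheta\in\Omega$, plus an error $\mathcal O(n^{\beta\operatorname{Re}\ell-1-R-\delta}(\log n)^{l_0})$ for some $l_0$.

Now sum over $k$. By the Euler-Maclaurin formula, the partial sums of each term equal a constant plus an expansion, to any order, in $n^{\beta\ell-\vartheta-j}(\log n)^{l'}$ with integers $j\ge0$. The partial sums of the error equal a constant plus $\mathcal O(n^{\beta\operatorname{Re}\ell-R-\delta}(\log n)^{l_0+1})$. To see this, bound the tail if the error bound is summable, and the partial sum otherwise. Multiplying by $n^{-\beta L_s}$ gives $U^s\in\cP_{R+\delta/2}$.
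\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
Suppose $\beta\lambda_*>1/2$, and choose $\lambda$ and $r$ with $1/2<r<\beta\lambda<\beta\lambda_*$. By Theorem \ref{thm:main}, $Y_k/\beta_k\to\Sigma^y$. If $q\xi>1/2$, then $m_k^y=o(n^{-1/2})$. If $q\xi\le1/2$, then $m_k^y=\alpha_k^qv_q+o(\alpha_k^q)$ with $v_q\ne0$. This proves every claim when $\beta\lambda_*>1/2$.

Now suppose that $\beta\lambda_*\le1/2$ and, for a contradiction, that $\E\|\yh_k\|^2=\mathcal O(1/n)$. Then $r=1/2$ satisfies condition (R2) of Appendix \ref{app:lemmas}. Lemma \ref{lem:cov}(a) gives $Z_k=\beta_k\Sigma^{xy}+o(\beta_k)$ and $E_k^{yy}=o(\beta_k)$. Let $u^*$ be a left eigenvector of $\Delta$ whose eigenvalue has real part $\lambda_*$, and put $M_k=u^*Y_ku\ge0$. By \eqref{eq:Y}, for some $c'>0$ and all large $k$,
\[
M_{k+1}=(1-2\lambda_*\beta_k)M_k+\beta_k^2\big(u^*\Gamma^{\rm eff}u+o(1)\big)\ge(1-1/n)M_k+c'/n^2.
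\]
Thus $nM_{k+1}\ge(n-1)M_k+c'/n$. So $nM_k\to\infty$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pr}]
Here $H=0$, $\Delta=I$, $\beta\lambda=1$ and $\bt_1=0$. For symmetric $M$ we have $\Sym(A^{-1}M)=A^{-1}\Sym(AM)A^{-\top}$. So \eqref{eq:sig0} gives $\Sigma^{xy}=A^{-1}\Sigma^x$ and $\Sigma^y=A^{-1}\Gamma^xA^{-\top}$. Next, \eqref{eq:sig1} gives $\Sym(A\Sigma_1^x)=\xi\Sigma^x$, $\Sigma_1^{xy}=A^{-1}\Sigma_1^x$ and
\[
\xi\Sigma_1^y=\Sym(A^{-1}\Sigma_1^x)=\xi A^{-1}\Sigma^xA^{-\top}.
\]
Finally, $v_1=h_1/(1-\xi)$. Insert these values in \eqref{eq:second}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rl}]
We have $\Delta=A^\top A$ for GTD and $\Delta=A^\top C^{-1}A$ for the other two algorithms. Both $\Delta$ and $A_{22}$ are symmetric positive definite, so Assumption \ref{ass:hurwitz} holds with the stated $\lambda$. Take the trace in \eqref{eq:tight}, with $r=2/3$ in the first case, and with $r=3/4$ and $q=\infty$ in the second.
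\end{proof}

\section{Lemmas}\label{app:lemmas}
\subsection{Technical lemmas}

Let $S_k=\E[z_kz_k^\top]$. Collect the uncentered moments in $U_k=(1,U_k^m,U_k^f,U_k^s)$, where
\[
U_k^m=(\nu_k,\Psi_k,[z_kz_k^\top]_k),\qquad U_k^f=(m_k^x,S_k^{xy},S_k^{xx}),\qquad U_k^s=(m_k^y,S_k^{yy}).
\]
The norm of a tuple is the sum of the norms of its entries. Let
\[
L_f(m,Z,X)=(A_{22}m,\,A_{22}Z,\,A_{22}X+XA_{22}^\top),\qquad L_s(m,Y)=(\Delta m,\,\Delta Y+Y\Delta^\top).
\]
The symbol $\cL$ stands for a linear map that is a polynomial in $(\alpha_k,\eps_k)$, with degree and coefficient norms at most $c$. It may differ between occurrences.

\begin{lemma}\label{lem:bounded}
We have $\sup_k\|U_k\|\le c$, and
\begin{subequations}
\begin{align}
U^m_{k+1}&=TU_k^m+\alpha_k\cL U_k,\label{eq:Um}\\
U^f_{k+1}&=U_k^f+\alpha_k\big(-L_fU_k^f+\cL U_k^m+\alpha_k\cL U_k+\eps_k\cL U_k\big),\label{eq:Uf}\\
U^s_{k+1}&=U_k^s+\beta_k\big(-L_sU_k^s+\cL U_k^m+\cL U_k^f+\beta_k\cL U_k\big).\label{eq:Us}
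\end{align}
\end{subequations}
\end{lemma}

In the next two lemmas, $r$ satisfies one of the conditions
\[
\text{(R1)}\quad0<r<\beta\lambda;\qquad\qquad\text{(R2)}\quad r=1/2\ \text{ and }\ \sup_kn\,\E\|\yh_k\|^2<\infty.
\]
Condition (R2) is needed only for Theorem \ref{thm:iff}. Under it, $c$ may also depend on the supremum.

\begin{lemma}\label{lem:mean}
\begin{enumerate}[label=(\alph*)]
\item The sequences $m_k$, $\Psi_k$ and $e_k$ lie in $\cE_r(\alpha_k)$. Moreover $m_k^x\in\cE_{r+\delta}(\alpha_k)$ and $\Psi_k^y\in\cE_r(\beta_k)$.
\item Assume (R1). If $q\xi<r$, then $m_k^y\in\alpha_k^qv_q+\cE_r(\alpha_k^{q+1},\beta_k)$. Otherwise $m_k^y\in\cE_r(\beta_k)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:cov}
Let $r_y=\min(r+1,2r)$, $r_z=\min(r+1,2r+\delta)$ and $r_x=\min(r+\xi,2r+\delta)$.
\begin{enumerate}[label=(\alph*)]
\item We have $Y_k\in\cE_{r_y}(\beta_k)$, $E_k^{yy}\in\cE_{r_z}(\alpha_k\beta_k)$, and
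\[
X_k\in\alpha_k\Sigma^x+\cE_{r_x}(\alpha_k^2,\beta_k),\qquad Z_k\in\beta_k\Sigma^{xy}+\cE_{r_z}(\alpha_k\beta_k,\beta_k\eps_k).
\]
\item Assume (R1) and $r>1/2$. Then $Y_k\in\beta_k\Sigma^y+\cE_{r_y}(\alpha_k\beta_k,\beta_k\eps_k)$, and
\[
X_k\in\alpha_k\Sigma^x+\beta_k\Sigma_1^x+\cE_{r_x}(\alpha_k^2,\beta_k\eps_k),\qquad Z_k\in\beta_k\Sigma^{xy}+\beta_k\eps_k\Sigma_1^{xy}+\cE_{r_z}(\alpha_k\beta_k,\beta_k\eps_k^2).
\]
If also $r>1-\xi/2$, then $Y_k\in\beta_k\Sigma^y+\beta_k\eps_k\Sigma_1^y+\cE_{r_y}(\alpha_k\beta_k,\beta_k\eps_k^2)$.
\end{enumerate}
\end{lemma}

\subsection{Proof of technical lemmas}

\begin{proof}[Proof of Lemma \ref{lem:bounded}]
Put $w_k^\circ=\bt(O_k)-G(O_k)z_k$. Since $\me{W}=(\E W)\mu+[W]_k$, each of $\me{w_k^\circ}$, $\me{w_k^\circ z_k^\top}$ and $\me{w_k^\circ w_k^{\circ\top}}$ has the form $\cL U_k$. The increments of $z_k$ and $z_kz_k^\top$ are $D_kw_k^\circ$ and $\Sym(D_kw_k^\circ z_k^\top)+D_kw_k^\circ w_k^{\circ\top}D_k^\top$. So \eqref{eq:markov} gives \eqref{eq:Um}.

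Because $\mu(\bt)=0$, we have $\E[w_k^\circ z_k^\top]=-\bar GS_k+\cL U_k^m$. Hence
\[
S_{k+1}=S_k-\Sym(D_k\bar GS_k)+\Sym(D_k\cL U_k^m)+D_k(\cL U_k)D_k^\top,\qquad
D_k\bar G=\begin{bmatrix}\beta_k\Delta&\beta_kA_{12}\\\beta_kH\Delta&\alpha_kA_{22}+\beta_kHA_{12}\end{bmatrix}.
\]
The blocks of this identity, together with \eqref{eq:mx}, \eqref{eq:my} and $e_k=\cL U_k^m$, give \eqref{eq:Uf} and \eqref{eq:Us}.

Fix a horizon $k_1$. Let $M=\max_{k\le k_1}\|U_k\|$ and $\delta'=\min(\delta,\beta\lambda/2)$. Applying Lemma \ref{lem:three}(i) to the three recursions in turn gives, for $k\le k_1$,
\[
\|U_k^m\|\le cMn^{-\xi},\qquad\|U_k^f\|\le cMn^{-\delta},\qquad\|U_k^s\|\le cMn^{-\delta'}.
\]
So there is $k_0\le c$ such that $\|U_k\|\le1+M/2$ for $k_0\le k\le k_1$. For $k\le k_0$ we have $\|U_k\|\le c$, since $\|U_0\|\le c$ and $\|U_{k+1}\|\le c\|U_k\|$. Therefore $M\le\max(c,2)$, whatever $k_1$ is.
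\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mean}]
(a) Suppose $m_k,\Psi_k\in\cE_\tau(\alpha_k)$ for some $\tau\in[0,r]$. This holds for $\tau=0$ by Lemma \ref{lem:bounded}. The measure in parentheses in \eqref{eq:Psi} then lies in $\cE_\tau(1)$. Lemma \ref{lem:three}(ii) gives $\Psi_k\in\cE_{\tau+\xi}(\alpha_k)$ and $\Psi_k^y\in\cE_{\tau+1}(\beta_k)$. Hence $e_k\in\cE_{\tau+\xi}(\alpha_k)$.

The forcing in \eqref{eq:mx} now lies in $\cE_{\tau+\delta}(\alpha_k)$. So do $m_k^x$ and, in turn, the forcing in \eqref{eq:my}. We conclude that $m_k^y\in\cE_{\min(\tau+\delta,r)}(\alpha_k)$. Under (R1) this follows from Lemma \ref{lem:three}(ii), and under (R2) from $\|m_k^y\|\le cn^{-1/2}$. After $\lceil r/\delta\rceil$ rounds we reach $\tau=r$. One more round gives the remaining claims.

(b) Write $J_i=\cE_r(\alpha_k^i,\beta_k)$ and consider the statement
\[
(\mathrm B_i):\qquad m_k^y\in J_i\quad\text{and}\quad\me{\xh_k}\in\sum_{l<i}\alpha_k^l\pi_l+J_i.
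\]
Part (a) gives $(\mathrm B_1)$. Assume $(\mathrm B_i)$ with $i\le q$ and $i\xi<r$. Then $\me{\yh_k}=m_k^y\mu+\Psi_k^y\in J_i$. So the $x$-component of the forcing in \eqref{eq:Psi} lies in
\[
\alpha_kT(\bt_2\mu)-\sum_{l<i}\alpha_k^{l+1}T(A_{22}(\cdot)\pi_l)+J_{i+1}.
\]
Let $\equiv$ denote equality modulo $J_{i+1}$. Lemma \ref{lem:three}(ii)--(iii) gives $\Psi_k^x\equiv\sum_{l\le i}\alpha_k^l\psi_l$. Since $\Psi_k^y\equiv0$,
\[
e_k^x\equiv\sum_{l\le i}\alpha_k^lA_{22}\chi_l,\qquad e_k^y\equiv-\sum_{l\le i}\alpha_k^l\int A_{12}(\cdot)\,d\psi_l.
\]
The term with the factor $\eps_k$ in \eqref{eq:mx} lies in $\cE_r(\beta_k)$. So the same lemma gives $m_k^x\equiv\sum_{l\le i}\alpha_k^l\chi_l$, which proves the second half of $(\mathrm B_{i+1})$. The forcing in \eqref{eq:my} is
\[
e_k^y-A_{12}m_k^x\equiv\sum_{l\le i}\alpha_k^lh_l=\alpha_k^ih_i.
\]
Hence $m_k^y\equiv\alpha_k^iv_i$. For $i=q$ this is the first claim. For $i<q$ it completes $(\mathrm B_{i+1})$. If $q\xi\ge r$, the induction reaches $i=\lceil r/\xi\rceil$, where $J_i=\cE_r(\beta_k)$.
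\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cov}]
For a sequence of matrices or matrix-valued measures, write $M_k\in(\mathcal A\,;\mathcal B)$ if $M_k\in\mathcal A$ and its $y$-columns lie in $\mathcal B$.

\emph{Step 1: the measure $\eta_k$.} By Lemma \ref{lem:mean}(a), $g_k-\bt$ and $\eta_k$ lie in $\cE_r(\alpha_k)$. So the forcing in \eqref{eq:eta} lies in $D_kT(\bt\mu)+D_k\cE_r(\alpha_k)$. Lemma \ref{lem:three}(ii)--(iii) gives
\[
\eta_k=D_k\cT(\bt\mu)+\eta_k',\qquad\eta_k'\in\cE_{r+\xi}(\alpha_k^2),\qquad(\eta_k')^y\in\cE_{r+1}(\alpha_k\beta_k).
\]
In particular $\eta_k\in\cE_{r+\xi}(\alpha_k)$ and $\eta_k^y\in\cE_{r+1}(\beta_k)$. Since $\int\bt\,d(\cT(\bt\mu))^\top=\Gamma_+$, rule \eqref{eq:prod} yields
\begin{equation}\label{eq:first}
\int g_k\,d\eta_k^\top-\Gamma_+D_k^\top=\int(g_k-\bt)\,d\eta_k^\top+\int\bt\,d(\eta_k')^\top\in\big(\cE_{r+\xi}(\alpha_k^2)\,;\cE_{r+1}(\alpha_k\beta_k)\big).
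\end{equation}

\emph{Step 2: one round of improvement.} For $\tau\in[0,2r]$ put $t=\min(r+\xi,\tau)$ and $s=\min(r+1,\tau)$. Define $t',s'$ in the same way from $\tau+\delta$. Then
\begin{equation}\label{eq:ineq}
t\le s\le t+1-\xi,\qquad t'\le s'\le t'+1-\xi,\qquad t\le\xi+\min(r,t),\qquad s\le1+\min(r,t).
\end{equation}
Consider the statement
\[
(\mathrm H_\tau):\qquad\me{\zeta_k\zeta_k^\top}=C_k\mu+N_k\in\big(\cE_t(\alpha_k)\,;\cE_s(\beta_k)\big).
\]
Lemma \ref{lem:bounded} gives $(\mathrm H_0)$. Assume $(\mathrm H_\tau)$. Taking total masses shows that $C_k$ lies in the same class. By Step 1,
\begin{align*}
\me{w_k\zeta_k^\top}&=g_k\eta_k^\top-G\me{\zeta_k\zeta_k^\top}\in\big(\cE_t(\alpha_k)\,;\cE_s(\beta_k)\big),\\
\me{w_kw_k^\top}&=g_kg_k^\top(\mu+\nu_k)-\Sym(g_k\eta_k^\top G^\top)+G\me{\zeta_k\zeta_k^\top}G^\top\in\bt\bt^\top\mu+\cE_{\min(r,t)}(\alpha_k).
\end{align*}
The three terms of the forcing in \eqref{eq:N} therefore satisfy
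\begin{align*}
D_k\me{w_k\zeta_k^\top}&\in\big(\cE_{t+\xi}(\alpha_k^2)\,;\cE_{s+\xi}(\alpha_k\beta_k)\big),\\
\me{\zeta_kw_k^\top}D_k^\top&\in\big(\cE_{t+\xi}(\alpha_k^2)\,;\cE_{t+1}(\alpha_k\beta_k)\big),\\
D_k\me{w_kw_k^\top}D_k^\top&\in\big(\cE_{2\xi+\min(r,t)}(\alpha_k^2)\,;\cE_{1+\xi+\min(r,t)}(\alpha_k\beta_k)\big).
\end{align*}
By \eqref{eq:ineq} and Lemma \ref{lem:three}(ii), $N_k\in(\cE_{t+\xi}(\alpha_k^2)\,;\cE_{s+\xi}(\alpha_k\beta_k))$. The last term of \eqref{eq:E} lies in $(\cE_{\xi+\min(r,t)}(\alpha_k^2)\,;\cE_{1+\min(r,t)}(\alpha_k\beta_k))$. Together with \eqref{eq:first} and $\delta\le\xi$, this gives
\begin{equation}\label{eq:Ebound}
E_k\in\big(\cE_{t'}(\alpha_k^2)\,;\cE_{s'}(\alpha_k\beta_k)\big),\qquad\text{and hence}\qquad\eps_kE_k\in\cE_{s'}(\alpha_k\beta_k).
\end{equation}
From $(\mathrm H_\tau)$ and $\delta\le1-\xi$ we also have
\begin{equation}\label{eq:epsC}
\eps_kC_k\in\big(\cE_{t'}(\beta_k)\,;\cE_{s'}(\beta_k\eps_k)\big).
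\end{equation}

Now apply Lemma \ref{lem:three} to the three blocks in order. By \eqref{eq:Ebound} and \eqref{eq:epsC}, the forcing in \eqref{eq:X} lies in $\alpha_k\Gamma^x+\cE_{t'}(\alpha_k^2,\beta_k)$. So
\begin{equation}\label{eq:Xone}
X_k\in\alpha_k\Sigma^x+\cE_{t'}(\alpha_k^2,\beta_k).
\end{equation}
Since $s'\le t'+1-\xi$, the forcing in \eqref{eq:Z} then lies in $\beta_k(\Gamma^{xy}-\Sigma^xA_{12}^\top)+\cE_{s'}(\alpha_k\beta_k,\beta_k\eps_k)$. So
\begin{equation}\label{eq:Zone}
Z_k\in\beta_k\Sigma^{xy}+\cE_{s'}(\alpha_k\beta_k,\beta_k\eps_k).
\end{equation}
Finally, the forcing in \eqref{eq:Y} lies in
\begin{equation}\label{eq:Yforce}
\beta_k\Gamma^{\rm eff}+\cE_{s'}(\alpha_k\beta_k,\beta_k\eps_k).
\end{equation}
Hence $Y_k\in\cE_{\min(s',2r)}(\beta_k)$. Under (R1) this follows from Lemma \ref{lem:three}(ii), because $2r<2\beta\lambda$. Under (R2) it follows from $\|Y_k\|_*\le c/n$.

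We have proved $(\mathrm H_{\min(\tau+\delta,2r)})$, so $(\mathrm H_{2r})$ holds after $\lceil2r/\delta\rceil$ rounds. Run one more round with $\tau=2r$, for which $(s,s',t')=(r_y,r_z,r_x)$. This proves (a).

\emph{Step 3: the remaining coefficients.} Keep $\tau=2r$, and assume (R1) and $r>1/2$. Then $r_y>1$. So \eqref{eq:Yforce} and Lemma \ref{lem:three}, with weight $1$, give the first claim of (b).

By \eqref{eq:shift}, for any $R$,
\[
\frac{\alpha_k-\alpha_{k+1}}{\alpha_k}\in\frac\xi\beta\beta_k+\cE_R(\beta_k^2),\qquad\frac{\beta_k-\beta_{k+1}}{\beta_k}\in\frac1\beta\beta_k+\cE_R(\beta_k^2).
\]
Subtract $\alpha_k\Sigma^x$ from $X_k$ in \eqref{eq:X}. This removes $\alpha_k\Gamma^x$ from the forcing and adds $(\alpha_k-\alpha_{k+1})\Sigma^x/\alpha_k$. By \eqref{eq:Ebound}--\eqref{eq:Xone}, the new forcing is $\beta_k$ times the right side of \eqref{eq:sig1x}, modulo $\cE_{r_x}(\alpha_k^2,\beta_k\eps_k)$. Lemma \ref{lem:three} gives the claim for $X_k$.

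Next subtract $\beta_k\Sigma^{xy}$ from $Z_k$ in \eqref{eq:Z}. This removes $\beta_kA_{22}\Sigma^{xy}$ from the forcing and adds $(\beta_k-\beta_{k+1})\Sigma^{xy}/\alpha_k$. Insert \eqref{eq:Zone} and the expansions of $X_k$ and $Y_k$ just obtained. The new forcing is $\beta_k\eps_k$ times the right side of \eqref{eq:sig1xy}, modulo $\cE_{r_z}(\alpha_k\beta_k,\beta_k\eps_k^2)$. This gives the claim for $Z_k$.

In the same way, $Y_k-\beta_k\Sigma^y$ satisfies (S) with forcing in $-\beta_k\eps_k\Sym(A_{12}\Sigma_1^{xy})+\cE_{r_y}(\alpha_k\beta_k,\beta_k\eps_k^2)$. The monomial $\beta_k\eps_k$ has weight $2-\xi$, which is less than $r_y$ when $r>1-\xi/2$. Lemma \ref{lem:three} and \eqref{eq:sig1y} give the last claim.
\end{proof}

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:T}
For $p\in(0,1]$ and $j\ge1$, the operator $T^j$ has norm at most $2K\rho^{pj}$ on $\cM_p$.
\end{lemma}
\begin{proof}
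We have $T^j\pi=\int\pi(do)(P^j(o,\cdot)-\mu)$, so $|T^j\pi|\le\int|\pi|(do)\,|P^j(o,\cdot)-\mu|$. The measure $|P^j(o,\cdot)-\mu|$ has mass at most $2$. By H\"older's inequality, its integral of $V^p$ is at most $2^{1-p}(K\rho^jV(o))^p$.
\end{proof}

\begin{lemma}\label{lem:three}
Let $u_k$ satisfy (M), (F) or (S), and let $\tau\ge0$. In case (S), assume $\tau<\beta\ell$. The constants below may depend on $\tau$ and $\ell$.
\begin{enumerate}[label=(\roman*)]
\item For all $k$, $\ n^\tau\|u_k\|\le c\big(\|u_0\|+\max_{j<k}(j+K_0)^\tau\|f_j\|\big)$.
\item If $\|u_0\|\le c$ and $f_k\in\cE_\tau(\phi_k^1,\dots,\phi_k^m)$, then $u_k\in\cE_\tau(\phi_k^1,\dots,\phi_k^m)$.
\item Let $\|u_0\|\le c$ and $f_k=\phi_kF$, where $\phi$ is a monomial and $F$ is a coefficient as in the definition of $\cE_\tau$. In case (S), assume $|\phi|<\tau$. Then, in the three cases respectively, $u_k$ lies in
\[
\phi_k(I-T)^{-1}F+\cE_\tau(\phi_k\beta_k),\qquad\phi_kL^{-1}F+\cE_\tau(\phi_k\eps_k),\qquad\phi_k\big(L-\tfrac{|\phi|}\beta I\big)^{-1}F+\cE_\tau(\phi_k\beta_k).
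\]
\end{enumerate}
By linearity, (ii) and (iii) may be applied separately to the summands of a forcing.
\end{lemma}
\begin{proof}
(i) In case (M), $u_k=T^ku_0+\sum_{j<k}T^{k-1-j}f_j$. Use Lemma \ref{lem:T} and the inequality $n/(j+K_0)\le1+k-j$.

In the other two cases, let $\omega_k$ be the step size and define $\|u\|'=\sup_{t\ge0}e^{\ell t}\|e^{-tL}u\|$. Then $\|u\|\le\|u\|'\le c\|u\|$ and $\|e^{-tL}\|'\le e^{-\ell t}$. Hence $\|I-\omega_kL\|'\le1-\ell\omega_k+c\omega_k^2$. The sequence $M_k=n^\tau\|u_k\|'$ satisfies
\[
M_{k+1}\le(1+1/n)^\tau(1-\ell\omega_k+c\omega_k^2)M_k+c\,\omega_kn^\tau\|f_k\|.
\]
Put $\ell'=\ell/2$ in case (F) and $\ell'=(\ell-\tau/\beta)/2$ in case (S). There is $k_0\le c$ such that, for $k\ge k_0$, the factor in front of $M_k$ is at most $1-\ell'\omega_k\in(0,1)$. For such $k$ we get $M_{k+1}\le\max(M_k,\,cn^\tau\|f_k\|/\ell')$. The first $k_0$ steps cost a constant factor.

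(ii), (iii) We have $\phi_{k+1}=\phi_k(1+\beta_k/\beta)^{-|\phi|}$. By Taylor's formula, for any fixed $R$,
\begin{equation}\label{eq:shift}
\phi_k-\phi_{k+1}\in\frac{|\phi|}\beta\,\phi_k\beta_k+\cE_R(\phi_k\beta_k^2).
\end{equation}
Suppose the forcing contains the term $\phi_kF$, with $|\phi|<\tau$ in case (S). Let $W$ be the coefficient of $\phi_k$ displayed in (iii). Then $\|W\|\le c\|F\|$, by the Neumann series in case (M) and by the formula $(L-aI)^{-1}=\int_0^\infty e^{at}e^{-tL}dt$, valid for $a<\ell$, in the other cases. The sequence $u_k-\phi_kW$ satisfies the same recursion, with $\phi_kF$ replaced respectively by
\[
(\phi_k-\phi_{k+1})W,\qquad\frac{\phi_k-\phi_{k+1}}{\alpha_k}W,\qquad\Big(\frac{\phi_k-\phi_{k+1}}{\beta_k}-\frac{|\phi|}\beta\phi_k\Big)W.
\]
By \eqref{eq:shift}, these lie in $\cE_\tau(\phi_k\beta_k)$, $\cE_\tau(\phi_k\eps_k)$ and $\cE_\tau(\phi_k\beta_k)$.

Thus each subtraction replaces a monomial by multiples of it whose weight is larger by at least $1-\xi$. After at most $c$ subtractions, only monomials of weight at least $\tau$ remain. The forcing is then bounded by $cn^{-\tau}$, and (i) applies. None of the new coefficients involves $\alpha$, $K_0$ or the initial condition. This proves (ii). One subtraction followed by (ii) proves (iii).
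\end{proof}

\end{document}
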